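# Pseudo-polynomial algorithms of polylogarithmic depth for the Prize Collecting Steiner Tree Problem on trees and graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Prize Collecting Steiner Tree Problem (PCSTP) asks for a rooted subtree that meets a prize quota $Q$ at the least total of edge costs and penalties for omitted nodes. For integer prizes, Haouari, Layeb and Sherali solved it on an $n$-node tree in $O(n\bar Q)$ time, where $\bar Q$ is the total prize minus $Q$. Their dynamic program has about $n$ consecutive stages. We show that polylogarithmically many stages suffice, at the price of a polylogarithmic factor in the number of operations. With $B=\min\{Q,\bar Q\}+2$, our deterministic parallel algorithm has depth $O(\log^4(nB))$ and work $O(nB\log^9(nB))$. It is exact and allows real costs and penalties. To our knowledge, such a bound is new even for the 0-1 knapsack problem. For graphs of any fixed treewidth, we obtain the same depth with work $nB\cdot 2^{O((\log\log(nB))^2)}$. Both results rest on a procedure that combines two dynamic programming tables by majority prediction, without enumerating all pairs of entries.

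*Keywords:* Steiner tree; Tree knapsack; Dynamic programming; Parallel algorithms; Treewidth

## 1. Introduction

Many network design models let the planner decide which customers to serve, provided that a revenue target is reached. We study the following one. Let $G=(V,E)$ be a simple connected graph with $V=\{1,\dots,n\}$, $n\ge2$, and root node 1. Each edge $e$ has a real cost $c_e\ge0$. Each node $j\ne1$ has a real penalty $\gamma_j\ge0$ and an integer prize $p_j\ge0$. Given an integer quota $Q$ with $0\le Q\le\sum_{j\ne1}p_j$, the *Prize Collecting Steiner Tree Problem* (**PCSTP**) is to minimize

$$\sum_{e\in F}c_e+\sum_{j\in V\setminus S}\gamma_j$$

over all subtrees $(S,F)$ of $G$ that contain the root and collect a prize of at least $Q$. Logarithms are to base 2, and we write

$$\bar Q=\sum_{j\ne1}p_j-Q,\qquad B=\min\{Q,\bar Q\}+2,\qquad \Lambda=\log(nB).$$

This model was investigated by Haouari et al. [1]. Pedrosa and Rosado [2] later gave a 2-approximation for general graphs. The case where $G$ is a tree is central to [1], whose span-and-prune heuristic solves it repeatedly. That case is weakly $\mathcal{NP}$-hard, since stars encode the knapsack problem. Proposition 3 of [1] solves it in $O(n\bar Q)$ time as a constrained path problem in an acyclic digraph. Bounds of this form for tree knapsack problems go back to Johnson and Niemi [3] and Cho and Shaw [4]. Indexing such a recursion by the collected prize when $Q\le\bar Q$ gives $O(nB)$.

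These methods add one node at a time to a table of length $B$, which limits them in two ways. First, they are sequential. The entries of one stage can be computed simultaneously, as in parallel knapsack algorithms such as [5], but about $n$ stages must follow one another. The classical alternative is to solve parts of the instance independently and merge their tables [6,7]. This yields polylogarithmic depth, but each merge is a $(\min,+)$-convolution, whose direct evaluation takes $B^2$ operations. Alman and Vassilevska Williams [8] recently obtained a truly subquadratic convolution algorithm, and with it a faster knapsack algorithm through the reduction of Cygan et al. [9]. We know of no near-linear algorithm for general convolution.

Second, the same convolution appears when trees are replaced by graphs of bounded treewidth. For instance, the algorithms of Dey et al. [10] for connected knapsack and of Pferschy and Schauer [11] for knapsack with conflicts are quadratic in the table length. Kumabe et al. [12] obtain a linear dependence on the table length for constraints given by a tree automaton. However, their exponent of $n$ grows with the number of transitions, and hence with the treewidth.

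We address both limitations. Our model is the concurrent-read, exclusive-write PRAM, with unit-cost addition and comparison of costs and prizes. As usual, *work* is the total number of operations and *depth* is the parallel time. We prove that the PCSTP with integer prizes can be solved exactly and deterministically

- on trees, with work $O(nB\Lambda^9)$ and depth $O(\Lambda^4)$ (Proposition 4);
- on graphs of any fixed treewidth, with work $nB\cdot2^{O((\log\Lambda)^2)}$ and depth $O(\Lambda^4)$ (Proposition 6).

The first result does not lower the sequential bound of [1]. It retains that bound up to logarithmic factors while reducing the depth from linear in $n$ to polylogarithmic in $nB$. We are not aware of an earlier algorithm with both properties for arbitrary costs, even on stars. The second result also improves on the quadratic dependence on $B$ when it is run on a single processor.

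The idea is as follows. Once a part of the instance has been solved by itself, at most $B$ of its solutions can be relevant to the whole. Given a portion of one of them, we predict a further portion by a majority vote among the relevant solutions that agree with it. Each failed prediction at least halves their number, so every relevant solution can be assembled in a few large steps. This counting argument is that of the halving algorithm in learning theory (see Littlestone [13]). We also use the heavy-child ordering of Sleator and Tarjan [14], as does [12], and the rule of evaluating the more demanding subtree first, known from register allocation [15].

Section 2 expresses dynamic programming tables in terms of words. Section 3 presents the procedure for combining two tables. Sections 4 and 5 apply it to trees and to graphs of bounded treewidth, and Section 6 gives some open questions. We freely use parallel prefix sums, pointer jumping and the Euler tour technique [16]. We also use Cole's algorithm [17], which sorts $M$ keys with work $O(M\log M)$ and depth $O(\log M)$.

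## 2. A formulation in terms of words

### 2.1. Labels and classes

If $Q\le\bar Q$, set $K=Q$, $w_j^+=p_j$ and $w_j^-=0$. Otherwise, set $K=\bar Q+1$, $w_j^+=0$ and $w_j^-=p_j$. A node $j\neq1$ contributes the *weight* $w_j^+$ if it is covered and $w_j^-$ if it is omitted.

A *label* is a pair $(c,w)$ consisting of a real cost and a nonnegative integer weight. Labels are added componentwise and ordered lexicographically. The *class* of a label is $\kappa(c,w)=\min\{w,K\}$. There are at most $B$ classes, and all labels $x,y,z$ satisfy

$$\kappa(x)=\kappa(y)\ \Longrightarrow\ \kappa(x+z)=\kappa(y+z). \tag{1}$$

When $Q\le\bar Q$, a solution meets the quota exactly if its class is $K$. Otherwise, it does so exactly if its class is less than $K$. It therefore suffices to find a cheapest solution in each class.

### 2.2. Canonical words

Let $I$ be a finite ordered set of *positions*. Each position has a finite ordered set of *letters*, and each letter has a label. A *word* $X$ selects one letter per position, and a *language* is a set of words on the same positions. For $R\subseteq I$, let $X_R$ be the restriction of $X$ to $R$, and let $\lambda(X_R)$ be the sum of the labels of its letters. The class of a word is the class of its label.

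We say that $X$ *precedes* $Y$ if $(\lambda(X),X)$ is lexicographically smaller than $(\lambda(Y),Y)$. A word of a language $\mathcal L$ is *canonical* if it precedes all other words of $\mathcal L$ in its class. The canonical words form the *table* $\operatorname{Can}(\mathcal L)$. It has at most $B$ members, which we store explicitly.

Let $\mathcal M\mathcal L$ denote the set of concatenations $AX$ with $A\in\mathcal M$ and $X\in\mathcal L$. Then

$$\operatorname{Can}(\mathcal M\mathcal L)\subseteq\operatorname{Can}(\mathcal M)\operatorname{Can}(\mathcal L). \tag{2}$$

Indeed, if either factor is replaced by a preceding word of the same class, the result precedes $AX$ and, by (1), has the same class. The table of a union of languages on the same positions is obtained by comparing their tables class by class. Thus, concatenation is the only difficult operation.

### 2.3. Regions

We equip $\mathcal L$ with a family of subsets of $I$, called *regions*, that includes $\emptyset$ and $I$. Each region $R$ has an *interface* function $\iota_R$ on $\mathcal L$. We require that:

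(P1) $\iota_R(X)$ depends only on $X_R$, and $\iota_I$ is constant;

(P2) if $X,Y\in\mathcal L$ and $\iota_R(X)=\iota_R(Y)$, then the word that equals $Y$ on $R$ and $X$ elsewhere belongs to $\mathcal L$.

For example, if the words are paths, the interface of a subpath can be its pair of endpoints. We call $(\iota_R(X),\kappa(\lambda(X_R)))$ the *signature* of $X$ on $R$.

**Proposition 1.** *Two words $X,Y\in\operatorname{Can}(\mathcal L)$ agree on a region $R$ if and only if their signatures on $R$ are equal.*

**Proof.** Agreement implies equal signatures by (P1). Suppose that the signatures are equal but $X_R\ne Y_R$. By symmetry, assume that $Y_R$ precedes $X_R$. Replace $X_R$ by $Y_R$ in $X$. The new word is in $\mathcal L$ by (P2), and it has the class of $X$ by (1). Either its label is smaller than that of $X$, or the labels are equal and it has the smaller letter at the first position where the two differ. Hence it precedes $X$, a contradiction. ■

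## 3. A predict-and-select procedure

In this section, we are given $\mathcal A=\operatorname{Can}(\mathcal M)$ and $\mathcal C=\operatorname{Can}(\mathcal L)$, and we compute $\operatorname{Can}(\mathcal M\mathcal L)$. We may assume that both tables are nonempty. The set $I$ and the regions are those of $\mathcal L$.

### 3.1. Moves and routes

A *move* is a triple $(P,R,J)$ of regions such that $P\subseteq R$, $J\cap R=\emptyset$, and $R\cup J$ is a region. Its purpose is to extend a word known on $R$ to $R\cup J$, using the letters on $P$ to predict those on $J$.

For $X\in\mathcal C$ and any $P\subseteq I$, define

$$\mu_X(P)=|\{Y\in\mathcal C:Y_P=X_P\}|.$$

This number lies between 1 and $B$ and cannot increase as $P$ grows. The move $(P,R,J)$ is *easy for $X$* if $|J|=1$ or

$$\mu_X(P\cup J)>\tfrac12\,\mu_X(P). \tag{3}$$

A *route* of length $d$ for $X$ is a sequence of moves $(P_i,R_{i-1},J_i)$, $i=1,\dots,d$, all easy for $X$, with $R_0=\emptyset$, $R_i=R_{i-1}\cup J_i$ and $R_d=I$.

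For each move $(P,R,J)$ and each $X\in\mathcal C$, we define a *successor list*. Its members are taken from $\mathcal E=\{Y\in\mathcal C:Y_R=X_R\}$, and "first" refers to any fixed order of $\mathcal C$.

- If $|J|=1$, then for each letter that occurs on $J$ in some member of $\mathcal E$, the list contains the first such member.
- If $|J|\neq1$, look for a word $Z$ on $J$ shared by more than half of the members of $\mathcal C$ that agree with $X$ on $P$. If $Z$ exists and some $Y\in\mathcal E$ has $Y_J=Z$, the list consists of the first such $Y$. Otherwise it is empty.

Two properties follow from this definition and from $P\subseteq R$:

(P3) for a given move, the list depends only on $X_R$;

(P4) if the move is easy for $X$, the list contains a word that agrees with $X$ on $R\cup J$.

### 3.2. The procedure

A *candidate* is a triple $(R,A,X)$, where $R$ is a region, $A\in\mathcal A$ and $X\in\mathcal C$. It represents the partial word formed by $A$ and $X_R$. Its *cell* and its *key* are, respectively,

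$$\big(R,\ \iota_R(X),\ \kappa(\lambda(A)+\lambda(X_R))\big)\qquad\text{and}\qquad\big(\lambda(A)+\lambda(X_R),\ A\big).$$

Keys are compared lexicographically. Given a set $\mathcal S$ of moves and an integer $D$, the *predict-and-select* procedure (**PS**) runs as follows.

**Step 1:** Rank the words of $\mathcal A$ lexicographically, and compute the successor lists for all moves in $\mathcal S$.

**Step 2:** Fix any $X^0\in\mathcal C$. Retain the candidates $(\emptyset,A,X^0)$ for all $A\in\mathcal A$.

**Step 3:** Perform $D$ rounds of the following two operations.

&emsp;**3.1** (Predict) For every retained candidate $(R,A,X)$, every move $(P,R,J)\in\mathcal S$, and every $Y$ in the successor list of $X$ for this move, create the candidate $(R\cup J,A,Y)$.

&emsp;**3.2** (Select) Among the retained and the new candidates, retain one of least key in each cell.

**Step 4:** Output $AX$ for every retained candidate $(I,A,X)$.

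### 3.3. Correctness and complexity

Let $\ell$ be the length of the words of $\mathcal M\mathcal L$, and suppose that each position has at most $a$ letters. Suppose also that $\iota_R$ and $\iota_{R\cup J}$ take at most $t$ values for each $(P,R,J)\in\mathcal S$. Put

$$M=(\ell+at|\mathcal S|)\,B.$$

We assume that regions and interface values have integer names. We also assume that the interfaces and labels of all $X\in\mathcal C$ are supplied on the regions $P$, $R$, $J$ and $R\cup J$ of each move.

**Proposition 2.** *If every $X\in\mathcal C$ has a route of at most $D$ moves from $\mathcal S$, then PS outputs $\operatorname{Can}(\mathcal M\mathcal L)$. Its depth is $O((D+\log M)\log M)$, and its work is $O(M(D+\log M)\log M)$.*

**Proof.** Fix $AX\in\operatorname{Can}(\mathcal M\mathcal L)$. By (2), $A\in\mathcal A$ and $X\in\mathcal C$. Call a candidate $(R,A',X')$ *correct* if $A'=A$ and $X'_R=X_R$. A correct candidate has the same cell and key as $(R,A,X)$.

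We first show that only a correct candidate can displace a correct candidate. Let $(R,A',X')$ lie in the cell of $(R,A,X)$ and have a key that is no larger. Let $X''$ equal $X'$ on $R$ and $X$ elsewhere. Then $X''\in\mathcal L$ by (P2), and $A'X''$ has the class of $AX$ by (1). Since $AX$ is canonical,

$$(\lambda(AX),A)\le(\lambda(A'X''),A').$$

Cancelling $\lambda(X_{I\setminus R})$ from both labels shows that the key of $(R,A,X)$ is at most that of $(R,A',X')$. The two keys are therefore equal, so $A'=A$ and $\lambda(X'_R)=\lambda(X_R)$. Thus $X$ and $X'$ have the same signature on $R$, and Proposition 1 gives $X'_R=X_R$.

Now take a route $(P_i,R_{i-1},J_i)$, $i=1,\dots,d$, for $X$ with $d\le D$. We claim that a correct candidate with region $R_i$ is retained after round $i$ and all later rounds. Step 2 provides one for $i=0$. If one is retained for $R_{i-1}$, then (P3) and (P4) show that Step 3.1 creates one for $R_i$. By the preceding paragraph, its cell holds a correct candidate from then on. Taking $i=d$ shows that $AX$ is output.

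Every output word belongs to $\mathcal M\mathcal L$. Since $\iota_I$ is constant, at most one word is output per class. Hence the output is exactly $\operatorname{Can}(\mathcal M\mathcal L)$.

It remains to bound the resources. Two words can be compared by $\ell$ processors in depth $O(\log\ell)$. Ranking $\mathcal A$ thus takes depth $O(\log^2M)$ and work $O(M\log^2M)$, after which keys are compared in constant time.

To construct the lists for a move $(P,R,J)$, sort $\mathcal C$ by its pair of signatures on $(P,J)$, and also by its pair of signatures on $(R,J)$. By Proposition 1, equal signatures mean equal restrictions. The group sizes in the first order reveal the majority words $Z$, and the required members $Y$ are located in the second order. Using prefix sums and binary search, all lists are obtained with depth $O(\log M)$ and work $O(M\log M)$.

At most $tB$ candidates are retained for each region, and every such region is $\emptyset$ or the region $R\cup J$ of a move. Each move creates at most $atB$ candidates per round. A round therefore involves $O(M)$ candidates. It is carried out by sorting them by cell and key, with depth $O(\log M)$ and work $O(M\log M)$. Finally, Step 4 writes at most $\ell B$ letters. ■

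**Remark 1.** PS never computes a route, and different words may use different routes. A wrong prediction still represents a genuine partial solution, which is why it cannot eliminate a correct one.

## 4. The PCSTP on trees

### 4.1. Constrained paths in narrow layered digraphs

Consider a digraph with vertex layers $V_0,\dots,V_m$ in which each arc goes from some $V_{i-1}$ to $V_i$ and carries a label. Parallel arcs are allowed. The digraph has *width at most $k$* if each layer has at most $k$ vertices and at most $k$ outgoing arcs. We regard a path as a word whose letter at position $i$ is its arc from $V_{i-1}$ to $V_i$.

**Proposition 3.** *In a layered digraph of width at most $k$ with at most $B$ label classes, the tables of the $x$–$y$ paths, for all $x\in V_0$ and $y\in V_m$, can be computed with work $O(mBk^5\log^4(mBk))$ and depth $O(\log^4(mBk))$.*

**Proof.** Halve $\{1,\dots,m\}$ recursively to obtain a binary hierarchy of intervals of height $h=\lceil\log m\rceil$. For an interval $W$ and vertices $x,y$ in the layers at its two ends, let $\mathcal L(W,x,y)$ be the language of $x$–$y$ paths. The tables for single positions are obtained by sorting the arcs. If $W$ has left half $I'$ and right half $I$, then

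$$\mathcal L(W,x,y)=\bigcup_z\mathcal L(I',x,z)\,\mathcal L(I,z,y), \tag{4}$$

where $z$ ranges over the layer between the halves. We evaluate (4) level by level, using PS for each concatenation.

Fix $\mathcal L=\mathcal L(I,z,y)$. Its regions are the subintervals of $I$, including the empty one. The interface on a nonempty interval is the pair of endpoints of the corresponding subpath, so (P1) and (P2) hold. For each interval $J\subseteq I$ of the hierarchy, let $R_J$ consist of the positions of $I$ to the left of $J$. Let $\mathcal S$ consist of the moves $(R_J,R_J,J)$. Then $|\mathcal S|<2|I|$ and $a\le k$. Since $R_J$ and $R_J\cup J$ are prefixes of $I$ and all paths start at $z$, we may take $t=k$.

Fix $X\in\operatorname{Can}(\mathcal L)$, and call $J$ *hard* if its move is not easy for $X$. A hard interval has more than one position and satisfies

$$\mu_X(R_J\cup J)\le\tfrac12\,\mu_X(R_J).$$

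The intervals of one level are disjoint. Along the prefixes of $I$, the function $\mu_X$ is nonincreasing and stays between $B$ and 1. Consequently, each level has at most $\log B$ hard intervals.

Start with $I$ and keep replacing hard intervals by their two halves. After at most $h\log B$ replacements, $I$ is partitioned into intervals that are not hard. Their moves, taken from left to right, form a route for $X$. Proposition 2 therefore applies with

$$D=1+\lfloor h\log B\rfloor,\qquad M=O(|W|k^2B).$$

The labels required by PS are computed by prefix sums and by summation over the hierarchy. The interfaces are read directly from the words.

One concatenation thus takes work $O(|W|k^2B\log^3(mBk))$ and depth $O(\log^3(mBk))$. There are at most $k^3$ concatenations for each $W$, and those of one level run simultaneously. Each union in (4) requires selecting the first of at most $k$ words in each class, which fits within these bounds. The lengths $|W|$ on a level sum to at most $m$. Summing over the $h$ levels gives the result. ■

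**Remark 2.** A 0-1 knapsack instance with $m$ items, nonnegative integer weights, real profits and integer capacity $C$ corresponds to a digraph with one vertex per layer and two arcs per item. Take negated profits as costs, $K=C+1$ and $B=C+2$. Proposition 3 solves the instance with work $O(mB\log^4(mB))$ and depth $O(\log^4(mB))$.

### 4.2. A layered digraph of logarithmic width

As in [1,3,4], we scan the tree in preorder. We choose the order so that, at each node, a child with a largest subtree is visited last. Rename the nodes by their preorder numbers. The subtree of $j$ is then $\{j,\dots,\nu(j)-1\}$ for some $\nu(j)\le n+1$.

For $j=2,\dots,n$, create a layer with the vertices $(j,q)$, where $q=j$ or $q=\nu(i)$ for a proper ancestor $i$ of $j$. The last layer consists of $(n+1,n+1)$. The number $q$ points to the next node for which a decision is needed. For $j=2,\dots,n$, the arcs are:

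- $(j,j)\to(j+1,j+1)$, which covers $j$ and has the label $(c_e,w_j^+)$, where $e$ joins $j$ to its parent;
- $(j,j)\to(j+1,\nu(j))$, which prunes the tree at $j$ and has the label $(\gamma_j,w_j^-)$;
- $(j,q)\to(j+1,q)$ for $q>j$, which passes over a node of a pruned subtree and has the label $(\gamma_j,w_j^-)$.

The head of each arc exists, because its pointer either equals $j+1$ or equals $\nu(i)$ for a proper ancestor $i$ of $j+1$.

**Proposition 4.** *The PCSTP with integer prizes on an $n$-node tree can be solved deterministically with work $O(nB\log^9(nB))$ and depth $O(\log^4(nB))$, where $B=\min\{Q,\bar Q\}+2$.*

**Proof.** A path starting at $(2,2)$ visits $(j,j)$ exactly when all proper ancestors of $j$ are covered, the root being covered from the outset. In that case it may cover or omit $j$. Otherwise it must omit $j$. Hence the paths from $(2,2)$ to $(n+1,n+1)$ correspond bijectively to the subtrees containing the root. The label of a path consists of the objective value and the weight of its subtree. By Section 2.1, a cheapest canonical path in a feasible class gives an optimal solution.

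Next we bound the width. If $i'$ is the last child of $i$, then $\nu(i')=\nu(i)$. If $i'$ is any other child, its subtree has at most half as many nodes as that of $i$. The value of $\nu$ therefore changes at most $\log n$ times along a path from the root. Each layer has at most $2+\log n$ vertices and at most $3+\log n$ outgoing arcs.

Subtree sizes and preorder numbers are computed by Euler tours and sorting. Pointer jumping finds, for each node, its nearest ancestor with a different value of $\nu$. Following these links lists the vertices of each layer. The construction takes depth $O(\log^2n)$ and work $O(n\log^3n)$. Proposition 3, with $m=n-1$ and $k=O(\log n)$, completes the proof. ■

**Remark 3.** A minimum spanning tree can be computed with polylogarithmic depth and near-linear work by Borůvka's method. The span-and-prune heuristic of [1] can therefore be run on any graph with depth $O(\Lambda^4)$ and work $(|E|+nB)\Lambda^{O(1)}$.

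## 5. The PCSTP on graphs of bounded treewidth

We now assume that $G$ has treewidth at most a fixed constant $\omega$. All hidden constants in this section may depend on $\omega$. A scan in one fixed order may have to remember order $\log n$ separators at once, which multiplies the work by a power of $n$. We avoid this by letting each canonical word have its own scanning order.

### 5.1. A hierarchy of clusters

A tree decomposition of $G$ is a tree of node sets, called bags. Each edge has both ends in some bag, and the bags containing a given node form a nonempty subtree. Its width is the largest bag size minus one. We use the following result of Bodlaender and Hagerup [18]. For fixed $\omega$, a rooted binary tree decomposition of $G$ with $O(n)$ bags, height $O(\log n)$ and width at most $3\omega+2$ can be computed deterministically with work $O(n)$ and depth $O(\log^2n)$.

Our positions are the $O(n)$ nodes and edges of $G$. A node position *touches* that node, and an edge position touches its two ends. Attach each position as a new leaf below one bag that contains the nodes it touches. Each bag then has $O(1)$ children. Delete bags with no position below them, replace each bag having more than two children by a binary tree, and suppress bags with one child.

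The result is a binary hierarchy of height $h=O(\log n)$ whose leaves are the positions, ordered from left to right. A *cluster* is the set of positions below a vertex of this hierarchy.

The *boundary* $\partial u$ of a cluster $u$ consists of the nodes touched by $u$ that either equal 1 or are also touched by a position outside $u$. A non-leaf cluster is formed from some of the children of one bag. A node touched both inside and outside the cluster lies in this bag, because the bags containing the node are connected. Hence $|\partial u|\le3\omega+4$.

A letter declares each node touched by its position to be covered or omitted, with node 1 always covered. At an edge position, it also declares whether the edge is used, which is allowed only if both ends are covered. There are thus at most five letters per position. At a node position $j\neq1$, the label is $(0,w_j^+)$ if $j$ is covered and $(\gamma_j,w_j^-)$ otherwise. A letter using the edge $e$ has the label $(c_e,0)$. All other labels are zero.

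We use the standard connectivity states (see, e.g., [19]). A word on $u$ is *valid* if its declarations are consistent and every component of the graph formed by its covered nodes and used edges meets $\partial u$. Its *state* is the set of covered nodes of $\partial u$, partitioned according to these components. The number of states of a cluster is at most a constant $s$. Let $\mathcal L(u,\sigma)$ be the language of valid words on $u$ with state $\sigma$.

Suppose that $u$ has the children $u'$ and $u''$. The restriction of a valid word on $u$ to a child is valid. Indeed, a component that missed the child's boundary would also be a component of the whole word and would miss $\partial u$.

Conversely, take valid words on $u'$ and $u''$. They can share nodes only in $\partial u'\cap\partial u''$, and $\partial u\subseteq\partial u'\cup\partial u''$. Their concatenation is valid exactly when they agree on the shared nodes and every block obtained by merging their two partitions meets $\partial u$. Its state is then the restriction of the merged partition to $\partial u$. Validity and state therefore depend only on the two child states, and

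$$\mathcal L(u,\sigma)=\bigcup\mathcal L(u',\sigma')\,\mathcal L(u'',\sigma''), \tag{5}$$

where the union is over the pairs $(\sigma',\sigma'')$ that produce $\sigma$.

The top cluster has the boundary $\{1\}$. Its valid words are exactly the connected subgraphs of $G$ containing the root.

### 5.2. Short routes with small interfaces

Fix a cluster $v$ and a language $\mathcal L=\mathcal L(v,\sigma)$, and put $r=\lfloor\log\log B\rfloor+1$.

The regions are the unions of at most $r+1$ disjoint clusters contained in $v$. Such a region contains at most $r+1$ maximal clusters. Its interface is the tuple of the states of the word on these maximal clusters, so it takes at most $s^{r+1}$ values. Property (P1) is immediate. By (5), replacing the word on a cluster by a valid word with the same state preserves validity and the states of all larger clusters. Applying this to each maximal cluster in turn proves (P2).

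For a cluster $u\subseteq v$, let $\operatorname{Sib}(u)$ be the set of siblings of the clusters $u^*$ with $u\subseteq u^*\subsetneq v$. These siblings are disjoint from one another and from $u$, and there are at most $h$ of them. Write $[U]$ for the union of a set $U$ of clusters, and define

$$\mathcal S=\big\{([U'],[U],u):\ u\subseteq v\text{ a cluster},\ \ U'\subseteq U\subseteq\operatorname{Sib}(u),\ \ |U|\le r\big\}.$$

Then

$$|\mathcal S|\le2|v|\,(2h+2)^r. \tag{6}$$

**Proposition 5.** *Every $X\in\operatorname{Can}(\mathcal L)$ has a route of at most $1+h\log B$ moves from $\mathcal S$.*

**Proof.** For a set $U'$ of clusters and a cluster $u$, define

$$e(U',u)=\log\frac{\mu_X([U'])}{\mu_X([U']\cup u)},$$

which lies between 0 and $\log B$. We construct the route by a recursive procedure $\operatorname{Visit}(u,U',U)$, whose moves lead from the region $[U]$ to the region $[U]\cup u$. The *value* of this call is $e=e(U',u)$. The initial call is $\operatorname{Visit}(v,\emptyset,\emptyset)$.

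If $|u|=1$ or $e<1$, the call outputs the move $([U'],[U],u)$, which is easy for $X$. Otherwise, name the children $u_1,u_2$ of $u$ so that $e(U',u_1)\ge e(U',u_2)$. First call $\operatorname{Visit}(u_1,U',U)$, whose value is $e_1=e(U',u_1)\le e$. Then make a second call, whose value we denote by $e_2$, as follows.

- If $e_1\ge e/2$, call $\operatorname{Visit}(u_2,\,U'\cup\{u_1\},\,U\cup\{u_1\})$. The ratios telescope, so $e_2=e-e_1$.
- If $e_1<e/2$, call $\operatorname{Visit}(u_2,\,U',\,U\cup\{u_1\})$. Here $e_2=e(U',u_2)\le e_1$.

The two calls lead from $[U]$ through $[U]\cup u_1$ to $[U]\cup u$. They preserve the condition $U'\subseteq U\subseteq\operatorname{Sib}(u)$ on the arguments. In both cases,

$$e_2\le e/2\qquad\text{and}\qquad e_1+e_2\le e. \tag{7}$$

Only a second call enlarges $U$. By $e_1\le e$ and the first inequality of (7), every call has a value of at most $2^{-|U|}\log B$. A call that recurses has a value of at least 1, and so $|U|\le\lfloor\log\log B\rfloor$ for that call. Hence $|U|\le r$ in every call, and all output moves belong to $\mathcal S$.

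By the second inequality of (7), the values of the calls at any one recursion depth sum to at most $\log B$. At most $\log B$ of these calls recurse, so at most $h\log B$ calls recurse in total. The recursion tree is binary and has at most $1+h\log B$ leaves, each of which outputs one move. ■

### 5.3. The resulting algorithm

**Proposition 6.** *For every fixed $\omega$, the PCSTP with integer prizes on an $n$-node graph of treewidth at most $\omega$ can be solved deterministically with work $nB\cdot2^{O((\log\log(nB))^2)}$ and depth $O(\log^4(nB))$, where $B=\min\{Q,\bar Q\}+2$.*

**Proof.** Construct the hierarchy of Section 5.1, assigning positions to bags by sorting. Compute the boundaries from the leaves upward, keeping for each boundary node the number of positions in the cluster that touch it. A node $j\ne1$ leaves the boundary when this number reaches its degree plus one. These operations take depth $O(\log^2n)$ and work $n\log^{O(1)}n$.

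The tables of single positions are immediate. Evaluate (5) level by level, using PS with the moves of Section 5.2 for each concatenation. By Propositions 2 and 5, this is correct with $D=1+\lfloor h\log B\rfloor=O(\Lambda^2)$.

We have $a\le5$, $t\le s^{r+1}$, $h=O(\Lambda)$ and $r=O(\log\Lambda)$. By (6), a concatenation at the cluster $u$ has

$$M\le|u|\,B\cdot2^{O((\log\Lambda)^2)},\qquad\log M=O(\Lambda).$$

To supply the input of PS, compute the state and label of each word of the right-hand table on every subcluster, from the leaves upward. Represent each region by the sorted list of its maximal clusters, obtained by repeatedly merging siblings. Sorting these lists gives equal regions the same name. Each interface and label is then assembled from at most $r+1$ stored values.

Including this preparation, a concatenation at $u$ takes depth $O(\Lambda^3)$ and work $|u|B\cdot2^{O((\log\Lambda)^2)}$. Each cluster needs at most $s^2$ concatenations, and the unions in (5) fit within the same bounds. The clusters of one level are disjoint and have total size $O(n)$. Summing over the $O(\log n)$ levels gives the stated work and depth.

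Finally, select a cheapest canonical word of the top cluster in a feasible class. It describes a connected subgraph that contains the root, meets the quota, and has an objective value no larger than that of any feasible tree. Since edge costs are nonnegative, any spanning tree of this subgraph is optimal. Such a tree is found within the stated bounds by Borůvka's method. ■

## 6. Conclusion

For integer prizes, the pseudo-polynomial bound of Haouari et al. [1] for the PCSTP on trees can be attained, up to logarithmic factors, with depth polylogarithmic in $nB$. The same depth is possible on graphs of fixed treewidth, with work exceeding $nB$ by a factor of $2^{O((\log\log(nB))^2)}$. In both cases, the reason is that a table holds at most $B$ solutions, so majority predictions about any one of them can fail only rarely.

These are worst-case results. We have neither optimized the powers of the logarithms nor tested an implementation. It remains open whether polylogarithmic depth is possible on trees with work $O(nB)$, and whether the overhead for bounded treewidth can be made polylogarithmic.
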